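# The Energy Cost of Reliable Activity Detection in Many-User Multiple Access: Converse Bounds and Schemes for Large Payloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian multiple access channel with a number of users proportional to the code length, each active independently with a fixed probability $\alpha\in(0,1)$. The code length grows first, and then the payload $k$. We ask how much energy is needed for a missed detection probability of $2^{-Dk}$ when false alarms and active user errors need only vanish. In units of $\ln 2$, the minimum $E_b/N_0$ is $D$ plus a surcharge.

When $D$ is at least the Shannon energy, we determine the surcharge within a factor of two at every spectral efficiency and every $\alpha$, and exactly in the limit $\alpha\to1$. In this range the Gaussian codebooks of Liu, Pascual Cobo and Venkataramanan are strictly suboptimal, even with pilots. Our converse holds for all codes. It shows that random activity costs each user energy proportional to $k$, although the activity pattern carries at most one bit per user. The main tool is a new lower bound on the interference among randomly active users.

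We also show that, for the total error metric of Liu et al., their asymptotic scheme has the optimal exponent. Their finite-length bound, as stated, exceeds this exponent and therefore cannot hold.

## 1 Introduction

Consider $L$ users sharing $n$ uses of the Gaussian multiple access channel (GMAC)

$$\mathbf y=\sum_{\ell=1}^L\mathbf c_\ell+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N_n(\mathbf 0,\mathbf I).$$

Each user is active independently with probability $\alpha\in(0,1)$. An active user sends a uniformly chosen codeword from its own codebook of size $M=2^k$, and a silent user sends $\mathbf 0$.

Liu, Pascual Cobo and Venkataramanan [1] studied this model with $L$ proportional to $n$. They gave achievability bounds for three kinds of error: missed detection (MD), false alarm (FA) and active user error (AUE). They observed that their random codebooks make more detection errors than message errors, while their CDMA scheme does the opposite. They also tuned their decoders to protect against misses. They gave no converse for random activity.

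A miss is often the most harmful error. A checksum can catch a false alarm or a wrong message, but a missed user leaves no trace. We therefore ask how rare misses can be made by *any* code.

The question has a multi-user character. To hide a pilot, the noise must cancel it completely. To hide a data codeword, it need only weaken it until it resembles a codeword that noise alone might produce. Detection thus favours codebooks confined to a few dimensions. With a known schedule such codebooks could be made orthogonal. With random activity they must either overlap or leave dimensions unused. We show that no code escapes this conflict.

### 1.1 Main Contributions

All asymptotic results take $n\to\infty$ and then $k\to\infty$, with $\alpha$ and the spectral efficiency $S$ fixed.

i) Theorem 1 is a non-asymptotic lower bound on the mutual information that randomly active users lose through interference. It holds for arbitrary codebooks.

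ii) Theorem 2 lower bounds the energy needed for a miss exponent $D$, with vanishing FA and AUE probabilities. The bound contains a positive term proportional to $1-\alpha$.

iii) Theorem 3 gives three schemes. When $D$ is at least the Shannon energy, they match the surcharge in the converse within a factor of two. They also show that the cost of random activity is of order exactly $1-\alpha$ as $\alpha\to1$ (Corollary 1). The surcharge of Gaussian codebooks with pilots is larger by a factor of order $\sqrt S$ or more as $S\to\infty$.

iv) Theorem 4 gives the optimal exponent of the total error $\max\{p_{\rm MD},p_{\rm FA}\}+p_{\rm AUE}$ used in [1], at energies above the Shannon limit. The asymptotic scheme of [1] attains it. Corollary 2 deduces that the finite-length bound [1, Theorem 1] is false as stated.

We do not determine the surcharge exactly for any fixed $\alpha<1$.

### 1.2 Related Work

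**Many-user multiple access.** The proportional regime was introduced in [2]. Converses based on a single-user genie and on Fano's inequality appear in [3], and spatially coupled schemes in [4, 5]. Random activity is treated through scaling laws in [6] and for unsourced access in [7]. A single-user converse ignores interference, and Fano's inequality ignores the miss exponent. Neither can show the effect studied here.

**Joint detection and decoding.** For one user, Wang, Chandar, Chung and Wornell [8] studied miss and false alarm exponents, including on the Gaussian channel. Weinberger and Merhav [9] found exact random coding exponents. Codebooks with a common offset also solve the Gaussian red alert problem [10]. Our spherical inner codes are of this familiar single-user type.

**Entropy of sums.** Submodularity of the entropy of independent sums [11] says that interference is nonnegative. Courtade [12] quantified the deficit through the entropy powers of the summands, which vanish for finite codebooks. The Welch bound and its version with erasures [13] control correlations, but not mutual information. Theorem 1 can be read as a Welch bound for mutual information. Its proof passes to the sum and difference of two copies, as in [14], and uses the I-MMSE relation and its derivative [15, 16].

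**Other tools.** Lemma 3 combines Duncan's theorem [17] with the representation of relative entropy by drifts [18]. Its use with the entropy power inequality is close in spirit to the information-constrained transport inequality of [19]. Our layered code uses the exponential power allocation of sparse superposition codes [20]. The condition met by our spread spherical code is a variational form of the Verdú–Shamai formula [21].

### 1.3 Performance Metrics

Let $K_{\rm a}$ and $\widehat K_{\rm a}$ be the numbers of users that are active and that are declared active. As in [1], with $0/0=0$,

$$p_{\rm MD}=\mathbb E\frac{\#{\rm MD}}{K_{\rm a}},\qquad p_{\rm FA}=\mathbb E\frac{\#{\rm FA}}{\widehat K_{\rm a}},\qquad p_{\rm AUE}=\mathbb E\frac{\#{\rm AUE}}{K_{\rm a}}.$$

An AUE occurs when an active user is declared active with the wrong message.

Let $\bar p_{\rm MD},\bar p_{\rm FA},\bar p_{\rm AUE}$ be the corresponding probabilities for a uniformly chosen user, conditioned on its being active (MD, AUE) or silent (FA). With $\pi_L=\mathbb P(K_{\rm a}<\alpha L/2)\to0$,

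$$\alpha\bar p_{\rm MD}\le p_{\rm MD}\le2\bar p_{\rm MD}+\pi_L,\qquad (1-\alpha)\bar p_{\rm FA}\le p_{\rm FA}\le\tfrac4\alpha\bar p_{\rm FA}+4\bar p_{\rm MD}+\pi_L. \tag{1}$$

The first pair of bounds also holds for AUE. The lower bounds use $K_{\rm a},\widehat K_{\rm a}\le L$. The last bound uses $\widehat K_{\rm a}\ge K_{\rm a}-\#{\rm MD}$ and $\mathbb P(\#{\rm MD}>\alpha L/4)\le4\bar p_{\rm MD}$.

Put $\lambda=\ln M$. A *family at $(S,\rho)$* consists of one code for each large $k$ and each $n\ge n_0(k)$, with

$$L=\lceil Sn/(\alpha\lambda)\rceil,\qquad \|\mathbf c\|^2\le2\rho\lambda\ \text{ for every codeword}.$$

Thus $S>0$ is the spectral efficiency in nats, and $E_b/N_0=\rho\ln2$. Randomness shared by the encoders and the decoder is allowed. The symbol $o(1)$ refers to $n\to\infty$ followed by $k\to\infty$.

For $D>0$, let $\rho^*(S,D,\alpha)$ be the infimum of the $\rho$ for which some family at $(S,\rho)$ satisfies

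$$p_{\rm MD}\le M^{-D+o(1)},\qquad p_{\rm FA}+p_{\rm AUE}=o(1). \tag{2}$$

We call $\rho^*-D$ the *surcharge*. By (1), the barred probabilities may be used in (2).

**Notation.** Logarithms are natural, and $Q$ is the standard Gaussian tail function. For $p\ge0$, let $\nu(p)\ge1$ solve $\nu^2-\nu=p$, and let $\varphi(p)=2(\nu(p)-1)-\ln\nu(p)$. Define

$$P=e^{2S}-1,\qquad \rho_{\rm Sh}(S)=\frac P{2S},\qquad \Sigma_1(S)=\frac{\varphi(P)}{2S},\qquad \Sigma_{\rm lay}(S)=\frac{2(e^S-1)}S-1.$$

We call $\rho_{\rm Sh}$ the Shannon energy.

## 2 Converse Bounds

### 2.1 An Interference Inequality

Let $\mathbf x_1,\dots,\mathbf x_L$ be independent bounded random vectors in $\mathbb R^n$, and write $\mathbf x_{\mathcal A}=\sum_{\ell\in\mathcal A}\mathbf x_\ell$. Let $\mathcal A$ contain each index independently with probability $a$, and define

$$I_a(\gamma)=I\big(\mathbf x_{\mathcal A};\sqrt\gamma\,\mathbf x_{\mathcal A}+\mathbf z\mid\mathcal A\big),\qquad \mathbf z\sim\mathcal N_n(\mathbf 0,\mathbf I).$$

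The difference $2I_{\alpha/2}-I_\alpha\ge0$ is the information lost when two halves of the active population share one channel.

**Theorem 1 (Interference inequality).** *Let $m(\gamma)=2I_{\alpha/2}'(\gamma)$ be the minimum mean-square error (MMSE) for the sum of one half. For every $T>0$,*

$$2I_{\alpha/2}(T)-I_\alpha(T)\ \ge\ \frac1{2-\alpha}\int_T^{2T}(2T-\gamma)\Big[\frac{2m(\gamma)^2}n+\alpha\,m'(\gamma)\Big]\,d\gamma. \tag{3}$$

The proof is given in Section 5.

**Remark.** The negative term $\alpha m'$ accounts for the interference that a fixed assignment of dimensions can avoid. For white Gaussian inputs on disjoint sets of $n/L$ coordinates, both sides of (3) vanish. The contribution of this term disappears as $\alpha\to0$.

### 2.2 A Lower Bound on the Energy

**Theorem 2 (Converse).** *There is a function $\theta(S)>0$, given in (17), such that for all $S,D>0$ and $\alpha\in(0,1)$,*

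$$\rho^*(S,D,\alpha)\ \ge\ \max\big\{\rho_{\rm Sh}(S),\ D+\Sigma_1(S)+(1-\alpha)\,\theta(S)\big\}.$$

*As $S\to\infty$, $\Sigma_1(S)\sim e^S/S$ and $\theta(S)\sim c\,e^S/S$, where $c=(3-4\ln2)/10>0.022$.*

The Gaussian codebooks of [1] become orthogonal as $n\to\infty$. For such codebooks a stronger bound holds under every decoder.

**Proposition 1 (Gaussian codebooks with pilots).** *Consider a family at $(S,\rho)$ in which every codeword is a pilot, depending only on the user, plus a data vector. Suppose that, for a constant $q>0$, the Gram matrices of the users' data vectors converge uniformly to $2q^2\lambda\mathbf I_M$ as $n\to\infty$. If (2) holds, then*

$$\rho\ \ge\ D+2\sqrt{\rho_{\rm Sh}(S)}-1.$$

*If there are no pilots, then also $\rho\ge(1+\sqrt D)^2$.*

Both results are proved in Section 6.

## 3 Achievability Bounds

**Theorem 3 (Achievability).** *For all $S,D>0$ and $\alpha\in(0,1)$, the energy $\rho^*(S,D,\alpha)$ is at most each of the following:*

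(a) $\max\{\rho_{\rm Sh}(S),\ D+\Sigma_{\rm lay}(S)\}$;

(b) $\max\{0.91\,e^{2S}/S,\ D+1.51\,e^S/S\}$;

(c) $\max\{\rho_{\rm Sh}(S/\alpha),\ D+\Sigma_1(S/\alpha)\}$.

Schemes (a) and (b) keep the spatially coupled design and approximate message passing (AMP) decoder of [1], with a different prior and final decision. Scheme (c) is time division.

### 3.1 Spatial Coupling with a General Inner Code

An *inner code of energy $\rho$* is a sequence, indexed by $k$, of sets of $M$ vectors in $\mathbb R^{B_k}$ with squared norm $2\lambda(\rho+o(1))$. For a uniformly chosen codeword $\mathbf x$, its *profile* is

$$V(\gamma)=\liminf_{k\to\infty}\lambda^{-1}I(\mathbf x;\sqrt\gamma\,\mathbf x+\mathbf z).$$

We use the following result of Hsieh, Rush and Venkataramanan. It is [4, Theorem 2] together with the state evolution limit used in its proof; see also [1, Section 3].

**Fact.** *Let $\mathbf x_1,\dots,\mathbf x_L$ be i.i.d. copies of a finitely supported $\bar{\mathbf x}\in\mathbb R^B$. Let $\mathcal M(\mu)$ be the largest minimizer, over $\psi\in[0,\mathbb E\|\bar{\mathbf x}\|^2]$, of*

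$$\mathcal F(\mu,\psi)=I(\bar{\mathbf x};\bar{\mathbf x}+\sqrt\tau\,\mathbf z)+\frac1{2\mu}\Big[\ln\tau-\frac{\mu\psi}\tau\Big],\qquad\tau=1+\mu\psi.$$

*For every $\mu,\epsilon>0$ there are $\vartheta\in[1,1+\epsilon]$ and a spatially coupled Gaussian design $[\mathbf A_1,\dots,\mathbf A_L]$, with columns of unit expected squared norm, for which the following holds. Run AMP on $\sum_\ell\mathbf A_\ell\mathbf x_\ell+\boldsymbol\varepsilon$ for a suitable fixed number of iterations, producing effective observations $\mathbf s_\ell$. As $n\to\infty$ with $L/n\to\mu$, in each column block $\mathsf c$ the average of any Lipschitz function of $(\mathbf x_\ell,\mathbf s_\ell)$ converges almost surely to its expectation at $(\bar{\mathbf x},\bar{\mathbf x}+\sqrt{\tau_{\mathsf c}}\,\mathbf z)$. Moreover,*

$$\tau_{\mathsf c}\le1+\vartheta\mu\big(\mathcal M(\vartheta\mu)+\epsilon\big)+\epsilon.$$

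**Lemma 1 (Embedding).** *Suppose that an inner code of energy $\rho$ satisfies*

$$2S\,V(\gamma)+\gamma-1-\ln\gamma>2S\qquad\text{for all }\gamma\in(0,1). \tag{4}$$

*Then there are $\tau_k\to1$ with the following property. Take any single-user decoders for the inner code, with silence as an additional hypothesis, at noise variance $\tau_k$. For every $\rho'>\rho$, there is a family at $(S,\rho')$ whose three barred error probabilities are, as $n\to\infty$, at most four times the single-user ones.*

*Proof.* Let $\bar{\mathbf x}$ be $\mathbf 0$ with probability $1-\alpha$, and a uniform inner codeword otherwise. Apply the Fact with $\mu=S/(\alpha\lambda)$ and $\epsilon=1/k$. The activity bit contributes at most $\ln2$ to the mutual information. Hence, with $\gamma=1/\tau$,

$$\frac{\mathcal F(\vartheta\mu,\psi)}{\alpha\lambda}=\frac{I(\mathbf x;\sqrt\gamma\,\mathbf x+\mathbf z)}\lambda+\frac{\gamma-1-\ln\gamma}{2S}+o(1).$$

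This holds uniformly on the admissible range $1/(1+2S\rho+o(1))\le\gamma\le1$.

At $\gamma=1$ the right side is at most $1+o(1)$. Its first term is uniformly Lipschitz in $\gamma$, by I-MMSE. So (4) keeps the right side bounded away from $1$, from above, on $\gamma\le1-\delta$, for each $\delta>0$ and all large $k$. All minimizers therefore tend to $\gamma=1$. Consequently $\tau_k:=\max_{\mathsf c}\tau_{\mathsf c}+1/k\to1$.

The receiver adds Gaussian noise of variance $\tau_k-\tau_{\mathsf c}>0$ to $\mathbf s_\ell$ and applies the single-user decoder. The conditional error probabilities are bounded Lipschitz functions of $\mathbf s_\ell$. By the Fact, the barred probabilities averaged over the design converge to the single-user ones.

By Markov's inequality, with probability at least $1/4$ a design has all three probabilities within four times their averages. By chi-squared concentration, all $LM$ codewords meet the energy constraint $\rho'$ with probability tending to one. Some design therefore has both properties. ∎

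### 3.2 Two Inner Codes

We will use the following observation. Suppose a codebook splits into subcodes of equal size $M^{v+o(1)}$ whose average error probability at SNR $\gamma$ vanishes. Conditioning on the subcode and applying Fano's inequality gives $V(\gamma)\ge v$.

Orthogonal signals achieve the capacity per unit energy. It follows that $M^{r+o(1)}$ orthogonal signals of squared norm $2q^2\lambda$ have mutual information

$$\lambda\big(\min\{r,\gamma q^2\}+o(1)\big)\quad\text{at SNR }\gamma. \tag{5}$$

Say that an inner code has *miss exponent $D$* if, for all noise variances $\tau_k\to1$, some single-user decoder has miss probability at most $M^{-D+o(1)}$ and vanishing FA and AUE probabilities.

**Lemma 2.**

(i) *Let $N\ge1$ and $a_j=e^{Sj/N}$ for $1\le j\le N$. For every $\rho\ge\frac1N\sum_ja_j^2$, there is an inner code of energy $\rho$ with*

$$V(\gamma)=\frac1N\sum_j\min\{1,\gamma a_j^2\}\quad\text{and miss exponent}\quad\rho-\frac1N\sum_j(2a_j-1).$$

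(ii) *Let $b,p>0$ satisfy $b\ln(1+p)>2S$. For every $\rho\ge bp/(2S)$, there is an inner code of energy $\rho$ and dimension at most $b\lambda/S-1$, with*

$$V(\gamma)\ge\min\Big\{1,\frac b{2S}\ln(1+\gamma p)\Big\}\quad\text{and miss exponent}\quad\rho-\frac{b\,\varphi(p)}{2S}.$$

*Proof.* In both cases the energy not used for data, say $2\lambda\rho_0$, goes into one pilot coordinate. The decoder declares silence exactly when the received pilot is at most $\lambda^{1/4}$ and the data coordinates pass a test described below. Otherwise it decodes the message. The pilot contributes an independent factor $M^{-\rho_0+o(1)}$ to the miss probability, and causes a false alarm with vanishing probability.

(i) Split the message into $N$ parts of $k/N+O(1)$ bits. Encode part $j$, on its own coordinates, by a standard basis vector scaled to squared norm $2\lambda a_j^2/N$. The profile follows from (5). Every part is decodable because $a_j>1$.

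The test is passed when every data coordinate is at most $\sqrt{2\tau_k\lambda/N}+\lambda^{1/4}$. Pure noise passes with probability tending to one, by the union bound. An active user passes with probability at most $\prod_jM^{-(a_j-1)^2/N+o(1)}$. Adding $\rho_0=\rho-\frac1N\sum_ja_j^2$ to this exponent gives the claim.

(ii) Let $n_1=\lfloor b\lambda/S\rfloor-2$. Draw the data vectors independently and uniformly from the sphere of squared radius $n_1p$ in $\mathbb R^{n_1}$. Random spherical codes achieve the capacity $\frac12\ln(1+\gamma p)$ [22]. Apply the subcode observation on a grid of values of $\gamma$ that is refined slowly with $k$. By monotonicity in $\gamma$, some realization has the stated profile. It can also be taken decodable at a fixed SNR below $1$, since $b\ln(1+p)>2S$.

The test is passed when the received data energy is at most $\tau_k(n_1+n_1^{3/4})$. Pure noise passes with probability tending to one. Write $\nu=\nu(p)$. For $\|\mathbf x\|^2=n_1p$,

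$$\mathbb E\,e^{-(\nu-1)\|\mathbf x+\mathbf z\|^2/2}=\nu^{-n_1/2}\exp\Big(-\frac{(\nu-1)n_1p}{2\nu}\Big).$$

Since $p/\nu=\nu-1$ and $\tau_k\to1$, the Chernoff bound shows that an active user passes with probability at most

$$\exp\Big(-\frac{n_1}2\big[p-\varphi(p)-o(1)\big]\Big)=M^{-\frac b{2S}(p-\varphi(p))+o(1)}.$$

Adding $\rho_0=\rho-bp/(2S)$ to this exponent completes the proof. ∎

*Proof of Theorem 3.* (a) For $\gamma<1$, the code of Lemma 2(i) satisfies

$$1-V(\gamma)=\frac1N\sum_j\big(1-\gamma e^{2Sj/N}\big)^+<\int_0^\infty\big(1-\gamma e^{2Sv}\big)^+dv=\frac{\gamma-1-\ln\gamma}{2S}.$$

So (4) holds, and Lemma 1 applies. As $N\to\infty$, we have $\frac1N\sum_ja_j^2\to\rho_{\rm Sh}(S)$ and $\frac1N\sum_j(2a_j-1)\to\Sigma_{\rm lay}(S)$.

(b) Use Lemma 2(ii) with $b=5/4$ and $p=1.455\,e^{2S}$. The function $\frac54\ln(1+v)-\ln v$ is smallest at $v=4$. Taking $v=\gamma p$ gives

$$b\ln(1+\gamma p)-1-\ln\gamma\ \ge\ \ln\frac{5^{5/4}p}{4e}\ >\ 2S,$$

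because $4e/5^{5/4}<1.4543$. So (4) holds. Also $bp/(2S)\le0.91\,e^{2S}/S$. Finally, $\varphi(p)\le2\sqrt p$ gives $b\varphi(p)/(2S)\le1.51\,e^S/S$.

(c) Use Lemma 2(ii) with $b=\alpha$, and let $p$ decrease to $e^{2S/\alpha}-1$. Since $n/L\to\alpha\lambda/S$, every user can send the inner code on its own coordinates. ∎

### 3.3 Comparison of the Bounds

**Corollary 1.** *Let $S>0$ and $D\ge\rho_{\rm Sh}(S)$.*

(i) *For every $\alpha\in(0,1)$,*

$$\Sigma_1(S)<\rho^*-D\le\Sigma_{\rm lay}(S)\le2\Sigma_1(S).$$

(ii) *As $\alpha\to1$ with $S$ and $D$ fixed, $\rho^*=D+\Sigma_1(S)+\Theta(1-\alpha)$.*

(iii) *The families in Proposition 1 have a surcharge strictly larger than $\rho^*-D$. As $S\to\infty$, the ratio is at least $(1-o(1))\sqrt{S/2}$.*

*Proof.* Since $\nu(P)\ge e^S$, we have $\varphi(P)\ge2(e^S-1)-S$. Hence $\Sigma_{\rm lay}\le2\Sigma_1$, and (i) follows from Theorems 2 and 3(a). Part (ii) follows from Theorems 2 and 3(c), because $\Sigma_1$ is smooth.

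For (iii), the strict Cauchy–Schwarz inequality gives $\int_0^1e^{Sv}dv<(\int_0^1e^{2Sv}dv)^{1/2}$. This says that $\Sigma_{\rm lay}<2\sqrt{\rho_{\rm Sh}}-1$. The ratio of the right side to the left is asymptotic to $\sqrt{S/2}$. ∎

The table evaluates the surcharge formulas, which apply for large $D$.

| $S$ (bits) | Lower bound $\Sigma_1$ | Scheme (a) | Scheme (b) | Gaussian codebooks with pilots (lower bound) |
|---|---|---|---|---|
| 1 | 1.28 | 1.89 | 4.36 | 1.94 |
| 3 | 3.07 | 5.73 | 5.81 | 6.78 |
| 6 | 14.8 | 29.3 | 23.2 | 43.4 |

Scheme (b) is of CDMA type. Each user has only $O(k)$ signature sequences, and the test on its data is an energy threshold.

## 4 The Total Error Metric

When the three errors are weighted equally, random activity has no effect on the exponent. The converse here is the standard single-user testing argument of [23], with silence as the alternative hypothesis.

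**Theorem 4 (Total error exponent).** *Let $\rho>\rho_{\rm Sh}(S)$ and $\alpha\in(0,1)$. Consider the exponents $\eta$ for which some family at $(S,\rho)$ has*

$$\max\{p_{\rm MD},p_{\rm FA}\}+p_{\rm AUE}\le M^{-\eta+o(1)}.$$

*Their supremum is $(\rho-1)^2/(4\rho)$. This upper bound on $\eta$ holds for every $\rho>1$ and every sequence of codes with $k\to\infty$, whatever $L$ and $n$ are.*

*Proof.* Pick at random a user, one of its messages $w$, the other users' inputs, and any shared or decoder randomness. Subtract the other users' signals, and let $\Omega$ be the set of outputs decoded as $w$.

Under silence, $\Omega$ has average probability $\bar p_{\rm FA}/M$. Under $w$, its complement has average probability $\bar p_{\rm MD}+\bar p_{\rm AUE}$. For some choice, both probabilities are within three times their averages. The Neyman–Pearson lemma then gives

$$\sqrt{2\rho\lambda}\ \ge\ Q^{-1}(3\bar p_{\rm FA}/M)+Q^{-1}\big(3(\bar p_{\rm MD}+\bar p_{\rm AUE})\big).$$

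For $\eta>0$, this and (1) yield $\sqrt\rho\ge\sqrt{1+\eta}+\sqrt\eta$. Equivalently, $\eta\le(\rho-1)^2/(4\rho)$.

For achievability, use the orthogonal inner code, which is the prior of [1, Section 3]. By (5), $V(\gamma)=\min\{1,\gamma\rho\}$. Condition (4) holds because

$$\min_{\gamma>0}\,[2S\rho\gamma+\gamma-1-\ln\gamma]=\ln(1+2S\rho)>2S.$$

Output the largest coordinate if it exceeds $v\sqrt{2\lambda}$, where $v=(\rho+1)/(2\sqrt\rho)$, and declare silence otherwise. The miss exponent is at least $(\sqrt\rho-v)^2$. The other two exponents are at least $v^2-1$, by the union bound. Both quantities equal $(\rho-1)^2/(4\rho)$. Lemma 1, (1) and continuity in $\rho$ finish the proof. ∎

**Corollary 2.** *The finite-length bound [1, Theorem 1] is false as stated.*

*Proof.* We use the notation of that theorem. Take $L=1$, activity probability $1/2$, $\kappa_l=0$, $\kappa_u=1$, and both decoding radii equal to $1$. Take codebook power $P'=8\lambda/n$ and power constraint $10\lambda/n$, so that $\rho=5$.

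The terms with $t=\hat t=0$ count no errors. Each of the three bounds is therefore at most $\tilde p+p(0,1)+p(1,0)+p(1,1)$. In each term, set both Gallager parameters to $1$ and the Chernoff parameter to $1/2$. As $n\to\infty$, we have $\tilde p\to0$ and

$$p(0,1),\ p(1,0)\le(1+P'/4)^{-n/2}\to M^{-1},\qquad p(1,1)\le M(1+P'/2)^{-n/2}\to M^{-1}.$$

The theorem would thus give total error exponent $1$ at $\rho=5$. Theorem 4 allows at most $4/5$. ∎

The gap is in the union bound of [1, Section 5.3]. It counts the choices for $\min\{t,\hat t\}$ of the wrongly declared codewords, but not for the other $(\hat t-t)^+$. In the example, a factor $M$ is missing from the bound on $p(0,1)$. The asymptotic results of [1] do not use this step.

## 5 Proof of Theorem 1

### 5.1 Interpolation

Let $\mathbf X_1,\mathbf X_2$ be independent bounded vectors. With independent standard Gaussian vectors $\mathbf z,\mathbf z_1,\mathbf z_2$, define

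$$\mathbf Y=\sqrt t\,(\mathbf X_1+\mathbf X_2)+\mathbf z,\qquad\mathbf U_i=\sqrt s\,\mathbf X_i+\mathbf z_i,\qquad\mathcal O=(\mathbf Y,\mathbf U_1,\mathbf U_2).$$

Write $\iota_i(\gamma)=I(\mathbf X_i;\sqrt\gamma\,\mathbf X_i+\mathbf z)$. Given the other summand, $\mathcal O$ observes $\mathbf X_i$ at SNR $t+s$. The chain rule gives

$$\Gamma(t,s):=I(\mathbf X_1;\mathbf X_2\mid\mathcal O)=\iota_1(t+s)+\iota_2(t+s)-I(\mathbf X_1,\mathbf X_2;\mathcal O). \tag{6}$$

In particular, $\Gamma(0,s)=0$. Define the joint and the genie-aided estimation errors

$$\mathbf d_i=\mathbf X_i-\mathbb E[\mathbf X_i\mid\mathcal O],\qquad\mathbf e_i=\mathbf X_i-\mathbb E[\mathbf X_i\mid\mathcal O,\mathbf X_{3-i}].$$

By I-MMSE [15], $\iota_i'(t+s)=\frac12\mathbb E\|\mathbf e_i\|^2$. The last mutual information in (6) has derivative $\frac12\mathbb E\|\mathbf d_1+\mathbf d_2\|^2$ in $t$, and derivative $\frac12\sum_i\mathbb E\|\mathbf d_i\|^2$ in $s$. Along the path $s=2(T-t)$, the parallelogram identity therefore gives

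$$\frac{d\Gamma}{dt}=\frac12\mathbb E\|\mathbf d_1-\mathbf d_2\|^2-\frac12\sum_i\mathbb E\|\mathbf e_i\|^2. \tag{7}$$

Both $\mathbf d_2$ and $\mathbf d_1-\mathbf e_1$ are functions of $(\mathcal O,\mathbf X_2)$, so they are orthogonal to $\mathbf e_1$. The same holds with the indices exchanged. Thus

$$\mathbb E\langle\mathbf d_1-\mathbf d_2,\ \mathbf e_1-\mathbf e_2\rangle=\sum_i\mathbb E\|\mathbf e_i\|^2.$$

Apply $\|\mathbf a\|^2\ge2\langle\mathbf a,\mathbf b\rangle-\|\mathbf b\|^2$ in (7), with $\mathbf a=\mathbf d_1-\mathbf d_2$ and $\mathbf b=\mathbf e_1-\mathbf e_2$. This gives $d\Gamma/dt\ge\mathbb E\langle\mathbf e_1,\mathbf e_2\rangle$. Hence

$$\Gamma(T,0)\ge\int_0^T\mathbb E\langle\mathbf e_1,\mathbf e_2\rangle\,dt. \tag{8}$$

The joint posterior no longer appears. The two genie-aided errors are coupled only through the common noise $\mathbf z$.

### 5.2 Averaging over the Activity Pattern

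Independently assign each user to $\mathcal A_1$, to $\mathcal A_2$, or to neither, with probabilities $\alpha/2$, $\alpha/2$ and $1-\alpha$. Apply (8) to $\mathbf X_i=\mathbf x_{\mathcal A_i}$, conditionally on the sets. The left side averages to $2I_{\alpha/2}(T)-I_\alpha(T)$.

Fix $t$ and put $\gamma=t+s=2T-t$. We have

$$\mathbf e_i=\mathbf X_i-\mathbb E[\mathbf X_i\mid\mathcal A_i,\sqrt t\,\mathbf X_i+\mathbf z,\mathbf U_i].$$

Given $(\mathcal A_1,\mathcal A_2,\mathbf z)$, these errors are independent. Their conditional means are $\mathbf g(\mathcal A_1,\mathbf z)$ and $\mathbf g(\mathcal A_2,\mathbf z)$, for one and the same function $\mathbf g$.

For fixed $\mathbf z$, expand $\mathbf g(\cdot,\mathbf z)$ in the orthonormal basis of products of standardized membership indicators. Call the coefficients $\mathbf g_R(\mathbf z)$, for $R\subseteq\{1,\dots,L\}$. The indicators of $\ell\in\mathcal A_1$ and $\ell\in\mathcal A_2$ have correlation $-\kappa$, where $\kappa=\alpha/(2-\alpha)<1$. Therefore

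$$\mathbb E\langle\mathbf e_1,\mathbf e_2\rangle=\sum_R(-\kappa)^{|R|}\,\mathbb E\|\mathbf g_R\|^2\ \ge\ (1+\kappa)\,\mathbb E\|\mathbf g_\emptyset\|^2-\kappa\,\mathbb E\|\mathbf g\|^2. \tag{9}$$

Let $\mathbf C$ be the genie-aided posterior covariance of $\mathbf X_1$. The Jacobian of $\mathbf e_1$ with respect to $\mathbf z$ is $-\sqrt t\,\mathbf C$. Also $\mathbb E\operatorname{tr}\mathbf C=m(\gamma)$ and $\mathbb E\operatorname{tr}\mathbf C^2=-m'(\gamma)$, the latter by [16].

Gaussian integration by parts gives $\mathbb E\langle\mathbf g_\emptyset(\mathbf z),\mathbf z\rangle=-\sqrt t\,m(\gamma)$. By Cauchy–Schwarz,

$$\mathbb E\|\mathbf g_\emptyset\|^2\ge t\,m(\gamma)^2/n.$$

For each fixed set, $\mathbf g$ has mean zero in $\mathbf z$. The Gaussian Poincaré inequality and Jensen's inequality give

$$\mathbb E\|\mathbf g\|^2\le t\,\mathbb E\operatorname{tr}\mathbf C^2=-t\,m'(\gamma).$$

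Substitute both bounds into (9), and then into (8). Since $1+\kappa=2/(2-\alpha)$ and $t=2T-\gamma$, we obtain (3). ∎

## 6 Proofs of Theorem 2 and Proposition 1

Fix a family at $(S,\rho)$ satisfying (2). By Markov's inequality we may fix any shared randomness. Let $\mathbf x_\ell$ be a uniform codeword of user $\ell$, and put

$$\bar I(\gamma)=\frac1L\sum_\ell I(\mathbf x_\ell;\sqrt\gamma\,\mathbf x_\ell+\mathbf z).$$

### 6.1 Mutual Information Limits the Miss Exponent

**Lemma 3.** *Let $\beta:[0,\gamma_e]\to(0,\infty)$ be continuous, with $\int_0^{\gamma_e}\beta(\gamma)^{-2}d\gamma=1$. Then*

$$D\le\rho-\frac1\lambda\int_0^{\gamma_e}\Big(\frac2{\beta(\gamma)}-1\Big)\,d\bar I(\gamma)+o(1). \tag{10}$$

*Proof.* Fix a user. Write $\mathbf x$ for its codeword and $\iota(\gamma)$ for its mutual information at SNR $\gamma$. Define $\gamma(t)$ on $[0,1]$ by $\int_0^{\gamma(t)}\beta^{-2}=t$, and put $b_t=\beta(\gamma(t))$, so that $\gamma'(t)=b_t^2$.

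Let $\mathbf B$ be an independent standard Brownian motion. Consider the observation $d\boldsymbol\xi_t=b_t\mathbf x\,dt+d\mathbf B_t$, and let $\hat{\mathbf x}_t=\mathbb E[\mathbf x\mid\boldsymbol\xi_{[0,t]}]$. The SNR accumulated by time $t$ is $\gamma(t)$, so $\mathbb E\|\mathbf x-\hat{\mathbf x}_t\|^2=2\iota'(\gamma(t))$.

The innovation process of $\boldsymbol\xi$ is a standard Brownian motion. Its endpoint

$$\mathbf y^\circ=\mathbf B_1+\int_0^1b_t(\mathbf x-\hat{\mathbf x}_t)\,dt$$

is therefore distributed exactly as pure noise. We can also write

$$\mathbf y^\circ=\mathbf x+\mathbf B_1+\int_0^1\mathbf h_t\,dt,\qquad\mathbf h_t=b_t(\mathbf x-\hat{\mathbf x}_t)-\mathbf x.$$

The drift $\mathbf h$ is bounded and adapted to the filtration of $(\mathbf x,\mathbf B)$. By Girsanov's theorem and data processing, the relative entropy of the law of $\mathbf y^\circ$ with respect to that of $\mathbf x+\mathbf B_1$ is at most

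$$\frac12\mathbb E\int_0^1\|\mathbf h_t\|^2dt=\frac12\mathbb E\|\mathbf x\|^2-\int_0^1(2b_t-b_t^2)\,\iota'(\gamma(t))\,dt\le\rho\lambda-\int_0^{\gamma_e}\Big(\frac2\beta-1\Big)d\iota.$$

Now choose the user uniformly, add the other users' signals, and apply the decoder. The chosen user is declared silent with probability $1-\bar p_{\rm FA}$ under the first law, and $\bar p_{\rm MD}$ under the second. Data processing gives

$$(1-\bar p_{\rm FA})\ln\frac1{\bar p_{\rm MD}}-\ln2\le\rho\lambda-\int_0^{\gamma_e}\Big(\frac2\beta-1\Big)d\bar I.$$

Divide by $\lambda$, and use (1) and (2). ∎

### 6.2 Decodability Forces Mutual Information

Let $\mathbf X$ be the total transmitted signal. Fano's inequality, applied to each user, gives

$$I(\mathbf X;\mathbf y)\ge L\big(\alpha\lambda-\ln2-o(\lambda)\big)=nS(1-o(1)).$$

The covariance of $\mathbf X$ has trace at most $2\rho\lambda\alpha L$. Hence $I(\mathbf X;\mathbf y)\le\frac n2\ln(1+2S\rho+o(1))$. Together these prove $\rho\ge\rho_{\rm Sh}(S)$.

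For $\gamma\le1$, the output at SNR $\gamma$ has the law of $\sqrt\gamma\,\mathbf y+\sqrt{1-\gamma}\,\mathbf z$. Apply the entropy power inequality to this sum. Conditioning on the activity pattern then costs at most $L\ln2=o(n)$. We obtain, uniformly on $[0,1]$,

$$\frac2nI_\alpha(\gamma)\ge G(\gamma)-o(1),\qquad G(\gamma):=\ln(1+\gamma P). \tag{11}$$

Set $J=\frac4nI_{\alpha/2}$ and $\Delta=J-G$. Nonnegativity of (6), applied repeatedly, gives $I_\alpha\le2I_{\alpha/2}\le\alpha L\bar I$. Thus, uniformly on $[0,1]$,

$$\Delta\ge-o(1),\qquad\frac{\bar I}\lambda\ge\frac{G+\Delta}{2S}-o(1). \tag{12}$$

Write $\nu=\nu(P)$, so that $1+P/\nu=\nu$. In Lemma 3, take $\gamma_e=1/\nu$ and $\beta(\gamma)=(1+\gamma P)/\nu$. This is admissible, because

$$\int_0^{\gamma_e}\beta^{-2}d\gamma=\frac{\nu^2\gamma_e}{1+\gamma_eP}=1.$$

Change variables to $u=\gamma P/(1+\gamma P)$, which runs from $0$ to $1-1/\nu$. The weight $2/\beta-1$ equals $2\nu(1-u)-1$, and it equals $1$ at $\gamma_e$. For smooth $f$ with $f(0)=0$, integration by parts gives

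$$\int_0^{\gamma_e}\Big(\frac2\beta-1\Big)df=f(1/\nu)+2\nu\int_0^{1-1/\nu}f\,du=:\mathcal L(f).$$

The functional $\mathcal L$ is linear and monotone. Since $G=-\ln(1-u)$, we have $\mathcal L(G)=2(\nu-1)-\ln\nu=\varphi(P)$. Combining (10) and (12),

$$\rho-D\ \ge\ \Sigma_1(S)+\frac{\mathcal L(\Delta)}{2S}-o(1). \tag{13}$$

### 6.3 Random Activity Forces an Excess

We now bound $\mathcal L(\Delta)$ from below. Let $T\le1/2$, so that (12) holds on $[T,2T]$. In Theorem 1 we have $m=nJ'/2$. Together with (11), the theorem gives

$$(2-\alpha)\Delta(T)\ge\int_T^{2T}(2T-\gamma)\big[J'(\gamma)^2+\alpha J''(\gamma)\big]d\gamma-o(1). \tag{14}$$

Since $G''=-(G')^2$,

$$(J')^2+\alpha J''\ge(1-\alpha)(G')^2+2G'\Delta'+\alpha\Delta''.$$

Put $u=TP/(1+TP)=TG'(T)$. Integrating each term by parts gives

$$\begin{aligned}
\int_T^{2T}(2T-\gamma)(G')^2\,d\gamma&=u-\ln(1+u),\\
\int_T^{2T}(2T-\gamma)G'\Delta'\,d\gamma&\ge-u\,\Delta(T)-o(1),\\
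\int_T^{2T}(2T-\gamma)\Delta''\,d\gamma&=\Delta(2T)-\Delta(T)-T\Delta'(T)\ge-\Delta(T)-T\Delta'(T)-o(1).
\end{aligned}$$

Both inequalities use $\Delta\ge-o(1)$. The first of them also uses that $(2T-\gamma)G'(\gamma)$ is decreasing.

Substitute these into (14), and note that $T\Delta'(T)=u(1-u)\,d\Delta/du$. Uniformly for $T\le1/2$,

$$2(1+u)\Delta+\alpha\,u(1-u)\frac{d\Delta}{du}\ \ge\ (1-\alpha)\big[u-\ln(1+u)\big]-o(1). \tag{15}$$

Multiply (15) by a weight $\omega(u)$, integrate over $[0,u_1]$, and integrate the derivative term by parts. There are two cases.

- **If $\nu\ge2$,** take $u_1=1-1/\nu$ and $\omega=1$. The range corresponds to $T\le1/\nu\le1/2$. The coefficient of $\Delta$ becomes $2(1+u)-\alpha(1-2u)$, which lies in $[0,5]$. The boundary term is $\alpha u_1(1-u_1)\Delta(1/\nu)$, whose coefficient is at most $1/\nu$.

- **If $\nu<2$,** take $u_1=P/(2+P)$ and $\omega=1-u/u_1$. The range corresponds to $T\le1/2<1/\nu$. There is no boundary term. The coefficient of $\Delta$ becomes $\omega[2(1+u)-\alpha(1-2u)]+\alpha(1-\omega)(1-u)$, which again lies in $[0,5]$.

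Using $\Delta\ge-o(1)$ once more, in both cases we get

$$\frac5{2\nu}\mathcal L(\Delta)\ \ge\ (1-\alpha)\int_0^{u_1}\omega(u)\big[u-\ln(1+u)\big]du-o(1). \tag{16}$$

Equations (13) and (16) prove the bound in Theorem 2, with

$$\theta(S)=\frac{\nu}{5S}\int_0^{u_1}\omega(u)\big[u-\ln(1+u)\big]du>0. \tag{17}$$

As $S\to\infty$, we have $\nu\sim e^S$, and the integral tends to $\frac32-2\ln2$. This gives the stated asymptotics. ∎

### 6.4 Proof of Proposition 1

Given the activity pattern, the pilots are known. Hence $\frac2nI_\alpha(1)\le\ln(1+2Sq^2)+o(1)$, and (11) gives $q^2\ge\rho_{\rm Sh}(S)>1$.

A single user's mutual information does not depend on its pilot, and is continuous in the Gram matrix of its data vectors. By (5), $\bar I(q^{-2})=\lambda(1-o(1))$. Lemma 3 with $\beta=1/q$ and $\gamma_e=q^{-2}$ now gives $D\le\rho-(2q-1)$, which proves the first claim.

Without pilots, the same argument applies with $q^2$ in place of $\rho$. It gives $D\le(q-1)^2$, and so $\rho\ge q^2\ge(1+\sqrt D)^2$. ∎

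## 7 Conclusion and Future Work

At large payloads, the asymptotic scheme of [1] has the best possible total error exponent. When misses must be much rarer than the other errors, its codebooks can be improved. For $D\ge\rho_{\rm Sh}(S)$, we located the optimal surcharge within a factor of two and showed that it depends on the activity probability.

Two gaps remain. At large $S$ and sufficiently large $D$, the constant multiplying $e^S/S$ lies between $1+0.022(1-\alpha)$ and $1.51$. For rare activity and small $S$, our bounds on the surcharge are $1+\Theta(S^2)$ and $1+S+O(S^2)$. The second gap arises because (3) uses the MMSE at up to twice the given SNR, where a finite codebook may already be decodable. A version that needs only nearby SNRs would be of interest beyond this problem.

Our inner decoders have complexity exponential in $k$. It would be useful to attain the same surcharge with complexity comparable to that of the CDMA scheme in [1].

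## References

[1] X. Liu, P. Pascual Cobo and R. Venkataramanan, "Many-user multiple access with random user activity: Achievability bounds and efficient schemes," arXiv:2412.01511.

[2] Y. Polyanskiy, "A perspective on massive random-access," *Proc. IEEE ISIT*, 2017.

[3] I. Zadik, Y. Polyanskiy and C. Thrampoulidis, "Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities," *Proc. IEEE ISIT*, 2019.

[4] K. Hsieh, C. Rush and R. Venkataramanan, "Near-optimal coding for many-user multiple access channels," *IEEE J. Sel. Areas Inf. Theory*, 2022; arXiv:2102.04730.

[5] S. S. Kowshik, "Improved bounds for the many-user MAC," *Proc. IEEE ISIT*, 2022.

[6] J. Ravi and T. Koch, "Scaling laws for Gaussian random many-access channels," *IEEE Trans. Inf. Theory*, 2022.

[7] K.-H. Ngo, A. Lancho, G. Durisi and A. Graell i Amat, "Unsourced multiple access with random user activity," *IEEE Trans. Inf. Theory*, 2023.

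[8] D. Wang, V. Chandar, S.-Y. Chung and G. W. Wornell, "Error exponents in asynchronous communication," *Proc. IEEE ISIT*, 2011.

[9] N. Weinberger and N. Merhav, "Codeword or noise? Exact random coding exponents for joint detection and decoding," *IEEE Trans. Inf. Theory*, 2014.

[10] B. Nazer, Y. Shkel and S. C. Draper, "The AWGN red alert problem," *IEEE Trans. Inf. Theory*, 2013.

[11] M. Madiman, "On the entropy of sums," *Proc. IEEE ITW*, 2008.

[12] T. A. Courtade, "A strong entropy power inequality," *IEEE Trans. Inf. Theory*, 2018.

[13] M. Haikin, R. Zamir and M. Gavish, "Frame moments and Welch bound with erasures," *Proc. IEEE ISIT*, 2018.

[14] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

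[16] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[17] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

[18] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[19] Y. Bai, X. Wu and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, 2023.

[20] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, 2014.

[21] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, 1999.

[22] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, 1959.

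[23] Y. Polyanskiy, H. V. Poor and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, 2011.
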